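\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Cross}{\mathrm{Cross}}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\title{The Approximation Threshold of\\ Entrywise $\ell_\infty$ Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting a matrix of fixed rank $r$ to a given $m\times n$ matrix so that the largest entrywise error is as small as possible. The problem is NP-hard already for $r=1$. Its $\ell_p$ analogue has an approximation scheme for $p\le 2$, and it has been open whether this extends to $p=\infty$. We show that, unless $\mathrm{P}=\mathrm{NP}$, there is no such scheme for any $r\ge1$, and that the best ratio attainable in polynomial time is $3-r^{-\Theta(1)}$. For the upper bound, we give a deterministic $(3-\frac{2}{r+1}+\epsilon)$-approximation that uses $O_{r,\epsilon}(mn)$ arithmetic operations. It adapts the anchor-based matrix estimation that Shah, Song, Xu and Yang used for reinforcement learning, and it finds its own anchors. For the lower bound, we construct matrices with entries in $\{\pm1,\pm3\}$ for which it is NP-hard to tell whether rank $r$ achieves error close to $1$, or whether even rank $r^{C}$ does almost no better than the zero matrix. Here $C$ is an arbitrary constant and $r$ is fixed and large.
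\end{abstract}

\section{Introduction}

Low-rank approximation is usually measured by squared error, for which the singular value decomposition is optimal. Some applications need every entry to be accurate. In dynamic programming, for example, a maximum over actions can pick out a single badly estimated value. The relevant quantity is then
\[
 \opt_r(A)=\min_{\rank B\le r}\mx{A-B},\qquad\text{where }\mx{X}=\max_{i,j}|X_{ij}|.
\]
The same quantity defines the approximate rank of a matrix \cite{ALSV}. Computing it is NP-hard even for $r=1$ \cite{GS}. For the entrywise $\ell_p$ error and fixed rank, Ban et al.\ \cite{Ban} obtained a polynomial-time approximation scheme (PTAS) when $0<p<2$, but only a ratio of $3+\epsilon$ when $p>2$. Anderson, Bakshi and Hopkins \cite{ABH} single out the range $p>2$, with $p=\infty$ as its extreme case, as the one where a PTAS is missing.

The constant $3$ comes from the triangle inequality, and one may suspect that it is an artifact of the analysis. This leads to the question that we address:
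\begin{quote}
``\emph{How close to the best entrywise $\ell_\infty$ fit of a given rank can an efficient algorithm get?}''
\end{quote}

\subsection{Our Contribution}

We prove that the best possible ratio tends to $3$ as the rank grows, and that it does so at a polynomial rate. Table \ref{tab:one} compares our results with earlier ones.

\begin{table}[t]
\caption{Results for fixed rank $r$. The error is measured in the entrywise $\ell_\infty$ norm unless indicated.}
\label{tab:one}
\begin{center}
\begin{tabular}{lll}
\toprule
 & Our Results & Selected from Literature\\
\midrule
Algorithm & $3-\frac{2}{r+1}+\epsilon$ & $r+1$ \cite{Chi};\quad $3+\epsilon$ for $\ell_p$, $p>2$ \cite{Ban}\\[0.4ex]
Hardness, every $r\geq1$ & $\frac98-\epsilon$ & exact solution \cite{GS}\\[0.4ex]
Hardness, large $r$ & $3-r^{-\Omega(1)}$, even with output rank $r^C$ & completion problems \cite{HMRW,CH}\\
\bottomrule
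\end{tabular}
\end{center}
\end{table}

\medskip\noindent{\bf Algorithm.}
Shah, Song, Xu and Yang \cite{SSXY} learn a low-rank $Q$-function from a few \emph{anchor} rows and columns. Their key observation is that arbitrary bounded errors on the anchors cause only bounded errors in every other entry. Their anchors are given in advance, and the error grows by a factor that depends on how well conditioned the anchors are. We use the same principle with anchors that the algorithm selects. It guesses the errors on the block where the anchors meet and extends the fit to the whole matrix. If the extension fails, the rows and the column responsible become anchors. After a number of rounds that depends only on $r$ and $\epsilon$, the ratio is $3-\frac2{r+1}+\epsilon$ (Theorem \ref{thm:alg}). No assumption is made on the matrix.

\medskip\noindent{\bf Hardness.}
The constant $3$ cannot be lowered for large $r$, even if the algorithm may output a matrix of rank $r^C$ (Theorem \ref{thm:hard}). Our reduction from graph coloring splits a Hadamard matrix into pieces that are each close to low rank. A proper coloring keeps the pieces apart. If the chromatic number is large, any low-rank matrix that noticeably beats the zero matrix must put the pieces together, which its rank does not allow. A separate, short reduction excludes a PTAS at every rank (Theorem \ref{thm:one}).

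\medskip\noindent{\bf Summary.}
To our knowledge, these are the first asymptotically matching bounds for this problem. They resolve the PTAS question at $p=\infty$ in the negative. They make no claim about fixed finite $p$.

\subsection{Related Work}

\noindent{\bf Algorithms.}
Reconstruction from selected rows and columns is known in numerical analysis as cross approximation. A cross of maximal volume achieves ratio $(r+1)^2$ \cite{GT}, and the span of the best $r$ columns achieves $r+1$ \cite{Chi}. Woodruff and Yasuda \cite{WY} obtain ratio $O(\sqrt r)$ with a logarithmic factor more columns. The closest algorithm to ours is that of \cite{Ban}, from which we take the idea of guessing a small part of the optimal solution and applying the triangle inequality. Its running time is a polynomial whose degree grows with $r$ and $1/\epsilon$. Ours is linear in the number of entries, and its ratio is below $3$ for every $r$. The work \cite{SSXY} concerns sample complexity and does not consider the approximability of $\opt_r$.

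\medskip\noindent{\bf Hardness.}
Gillis and Shitov \cite{GS} proved exact hardness by encoding a satisfiability problem in the signs of a rank-one matrix. Theorem \ref{thm:one} follows their idea and adds a gap. Hardt et al.\ \cite{HMRW} and Chawin and Haviv \cite{CH} reduce graph coloring to the completion of bounded low-rank matrices. We borrow their device of extracting a coloring from a net in a low-dimensional space. The direct translation of a completion problem into ours cannot give a gap above $2$, as Section \ref{sec:rankr} explains. Our construction also uses the low-degree approximation of a point indicator \cite{KLS,BCWZ} and block composition with a Hadamard matrix, a technique from communication complexity \cite{Sh,SZ}.

\subsection{Organization}
Section \ref{sec:setup} sets notation and states the matrix estimation guarantee that we need. Section \ref{sec:alg} presents the algorithm, and Section \ref{sec:main} states the main results. The hard instances are described in Section \ref{sec:hard}, followed by a discussion in Section \ref{sec:disc}. Complete proofs are in the Appendices.

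\section{Setup and Matrix Estimation from Anchors}\label{sec:setup}

The input $A$ is a rational $m\times n$ matrix, and $r$ is a fixed positive integer. An \emph{$\alpha$-approximation} returns $B$ with $\rank B\le r$ and $\mx{A-B}\le\alpha\,\opt_r(A)$. We write $A(I,J)$ for the submatrix with rows $I$ and columns $J$, and a colon stands for all indices.

Given a matrix $M$, run $r$ steps of Gaussian elimination, always pivoting on an entry of largest modulus. Stop early if the residual vanishes. Let $I_0$ and $J_0$ be the pivot rows and columns, and set
\[
 \Cross(M)=M(:,J_0)\,M(I_0,J_0)^{-1}\,M(I_0,:),
\]
with $\Cross(0)=0$. This is the estimator of \cite{SSXY} with the pivots as anchors. Pivoting removes the dependence on conditioning.

\begin{prop}\label{prop:cross}
Let $\kappa=2^{2r+1}$. For every matrix $M$:
\begin{enumerate}
\item $\mx{M-\Cross(M)}\le\kappa\,\opt_r(M)$.
\item Each column of $\Cross(M)$ equals $M(:,J_0)c$ for some $c$ with $\|c\|_1\le 2^r-1$. The analogous statement holds for rows.
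\end{enumerate}
\end{prop}

Bounds of this kind are known \cite{CKM}. We include a proof in Appendix \ref{app:cross}.

\section{Algorithm for $\ell_\infty$ Approximation with Adaptive Anchors}\label{sec:alg}

\subsection{A Narrative Description}

Given $\epsilon\in(0,1)$, define
\[
 \eta=\frac1{\lceil45/\epsilon\rceil},\qquad
 \rho=\frac{2r}{r+1},\qquad
 \theta=1+\rho+21\eta,\qquad
 S=\Big(1+\frac{4\kappa}{\eta}\Big)^r .
\]
We describe one round for a matrix that has been scaled so that $\opt_r(A)\le1$. The round starts from anchor rows $I$ and anchor columns $J$. Initially these are the pivots $I_0,J_0$ of $A$.

\medskip\noindent{\bf Step 1. Denoising the Anchors.}
Guess a matrix $Z$ on $I\times J$ whose entries are multiples of $\eta/\kappa$ in $[-1,1]$. Compute $\hat B=\Cross(A(I,J)+Z)$. Its row space $\mathcal W\subseteq\RR^J$ has dimension at most $r$.

\medskip\noindent{\bf Step 2. Fitting the Rows.}
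For each row $i$, form the polytope
\[
 P_i=\{w\in\mathcal W:\ \|w-A(i,J)\|_\infty\le1+3\eta\}.
\]
If some $P_i$ is empty, add one such $i$ to $I$ and end the round. Otherwise choose for each $i$ a point $w_i\in\mathcal W$ with
\begin{equation}\label{eq:center}
 \|w_i-w\|_\infty\le\rho(1+3\eta)\quad\text{for all }w\in P_i .
\end{equation}
Lemma \ref{lem:center} shows that such a point exists. The matrix $W$ with rows $w_i$ has rank at most $r$.

\medskip\noindent{\bf Step 3. Fitting the Columns.}
For each column of $A$, find the closest vector in the column space of $W$ in the $\ell_\infty$ norm. If all distances are at most $\theta$, these vectors form a \emph{candidate} and the round succeeds.

\medskip\noindent{\bf Step 4. Adding Anchors.}
Otherwise, take a column $j$ whose distance exceeds $\theta$. By Helly's theorem there is a set $I'$ of at most $r+1$ rows such that
\begin{equation}\label{eq:witness}
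 \max_{i\in I'}|(W\mu)_i-A_{ij}|>\theta\quad\text{for all }\mu\in\RR^J .
\end{equation}
Add $I'$ to $I$ and $j$ to $J$.

\subsection{Pseudo-Code}

Algorithm \ref{alg:main} enumerates the scale of the input and all the guesses.

\begin{algorithm}[h]
\caption{$\ell_\infty$ low-rank approximation}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $\Cross(A)$, its pivots $I_0,J_0$, and $E_0=\mx{A-\Cross(A)}$. If $E_0=0$, return $A$.
\FOR{$\ell=1,\dots,\kappa/\eta$}
\STATE Set $\tau=\ell\eta E_0/\kappa$.
\STATE For every sequence of guesses, run Steps 1--4 on $A/\tau$, starting from $(I_0,J_0)$, until a round succeeds or $2S+1$ rounds have been run.
\STATE Multiply each resulting candidate by $\tau$ and record it.
\ENDFOR
\STATE Return a recorded matrix $B$ that minimizes $\mx{A-B}$.
\end{algorithmic}
\end{algorithm}

\section{Main Result: Approximation Ratio, Running Time \& Optimality}\label{sec:main}

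\begin{thm}\label{thm:alg}
For every $r\ge1$ and $\epsilon\in(0,1)$, Algorithm \ref{alg:main} returns a matrix $B$ of rank at most $r$ with
\[
 \mx{A-B}\le\Big(3-\frac2{r+1}+\epsilon\Big)\opt_r(A).
\]
It uses $O_{r,\epsilon}(mn)$ arithmetic operations, and runs in polynomial time for fixed $r$ and $\epsilon$.
\end{thm}

The proof, in Appendix \ref{app:alg}, compares the anchors with an optimal solution $B^*$. When the guesses are right, every failed round discovers a row or column of $B^*$ that is far from all previous anchors. These rows and columns lie in bounded subsets of $r$-dimensional spaces, so this can happen only a bounded number of times.

\begin{thm}\label{thm:hard}
For every integer $C\ge1$ there are $c>0$ and $r_0$ with the following property. For every fixed $r\ge r_0$, given a matrix $A$ with entries in $\{\pm1,\pm3\}$, it is NP-hard to distinguish between
\[
 \opt_r(A)\le1+r^{-c}\qquad\text{and}\qquad\opt_{r^C}(A)\ge3-r^{-c}.
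\]
\end{thm}

\begin{thm}\label{thm:one}
For every fixed $r\ge1$ and $\epsilon\in(0,\frac18)$, it is NP-hard to distinguish between $\opt_r(A)\le1$ and $\opt_r(A)\ge\frac98-\epsilon$.
\end{thm}

Let $\alpha_r$ be the infimum of the ratios attainable in polynomial time at rank $r$. Since $(3-x)/(1+x)\ge3-4x$ for $x\geq0$, the three theorems give the following.

\begin{cor}\label{cor:main}
If $\mathrm P\ne\mathrm{NP}$, then $\alpha_r\ge9/8$ for every $r$. Moreover, for an absolute constant $c>0$ and all large $r$,
\[
 3-4r^{-c}\ \le\ \alpha_r\ \le\ 3-\frac2{r+1}.
\]
\end{cor}

\section{Hard Instances}\label{sec:hard}

\subsection{Rank $1$}\label{sec:rank1}

It is NP-hard to decide whether the vertices of a $3$-uniform hypergraph can be $2$-colored with no monochromatic triple \cite{Lov}. Given such a hypergraph, call a pair (triple, vertex of that triple) an \emph{occurrence}. Order each triple cyclically, and let $o^+$ be the occurrence that follows $o$. Index rows and columns by occurrences and set
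\begin{equation}\label{eq:rankone}
 A_{oo'}=\begin{cases}
 3/2&\text{if }o'=o,\\
 5/4&\text{if $o'\ne o$ are occurrences of the same vertex},\\
 -3/4&\text{if }o'=o^+,\\
 0&\text{otherwise}.
 \end{cases}
\end{equation}

\begin{prop}\label{prop:one}
If the hypergraph is $2$-colorable, then $\opt_1(A)\le1$. Otherwise $\opt_1(A)\ge9/8$.
\end{prop}

Theorem \ref{thm:one} follows by adding large diagonal entries. Both proofs are in Appendix \ref{app:one}.

\subsection{Large Rank $r$}\label{sec:rankr}

Suppose that we want to test whether a partial $\pm1$ matrix has a low-rank completion with entries in $[-1,1]$. We can put $\pm2$ at the known entries and $0$ at the unknown ones, and ask for error $1$. The zero matrix has error $2$, so this approach cannot prove a gap above $2$.

For a gap near $3$, we let the hidden solution reach $\pm2$ and put $\pm3$ in the input. Every other entry of the input must still be within about $1$ of the hidden solution. We therefore arrange that each entry of the solution is close to either $0$ or $2h$, where the sign $h$ is known. The difficulty is that the known signs must not themselves provide a low-rank solution. We take them from a Hadamard matrix.

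\medskip\noindent{\bf The Sign Pattern.}
Let $N$ be a power of two and $U$ an $N\times N$ Hadamard matrix. For an integer $t$ and $a,b\in[N]^t$, define
\[
 x(a,b)=(U_{a_1b_1},\dots,U_{a_tb_t})\in\{\pm1\}^t,\qquad
 H_{ab}=\prod_{l=1}^tU_{a_lb_l}.
\]
Thus $H=U^{\otimes t}$ is a Hadamard matrix. The value of $x(a,b)$ divides its entries into $q=2^t$ pieces.

\medskip\noindent{\bf The Matrix.}
Let $G$ be a graph with vertex set $V$ and at least one edge. Its $t$-th lexicographic power $\Gamma$ has vertex set $V^t$. Two tuples are adjacent in $\Gamma$ if, at the first coordinate where they differ, their entries are adjacent in $G$.

The rows of $A$ are the pairs $(v,a)\in V^t\times[N]^t$. The columns are the pairs $(e,b)$, where $b\in[N]^t$ and $e=(e_z)_{z\in\{\pm1\}^t}$ is a clique of size $q$ in $\Gamma$ with its vertices indexed by $\{\pm1\}^t$. We set
\begin{equation}\label{eq:instance}
 A_{(v,a),(e,b)}=\begin{cases}3H_{ab}&\text{if }v=e_{x(a,b)},\\ H_{ab}&\text{otherwise}.\end{cases}
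\end{equation}
So each vertex of a clique is responsible for one piece of $H$.

\medskip\noindent{\bf Guarantees.}
For integers $g\ge32$ and $s\ge1$, take
\begin{equation}\label{eq:params}
 N=2^g,\qquad t=g^4s,\qquad q=2^t,\qquad \delta=2^{-s},\qquad K=N^{3t}.
\end{equation}
The next two statements hold whenever $s$ is large enough in terms of $g$. We write $\chi(G)$ for the chromatic number.

\begin{prop}\label{prop:yes}
If $\chi(G)\le K$, then $\opt_{q^7}(A)\le1+2\delta$.
\end{prop}

\begin{prop}\label{prop:no}
If $\chi(G)\ge\binom K{K/2}$, then $\opt_{q^{g-1}}(A)>3-2\delta$.
\end{prop}

The proofs, and the deduction of Theorem \ref{thm:hard}, are in Appendix \ref{app:hard}.

\section{Discussion}\label{sec:disc}

The two bounds reflect the same geometry. The anchors confine each row of an optimal solution to a set of diameter about $2$. In the ambient $\ell_\infty$ space, such a set has a center within distance $1$ of all its points, which would give ratio $2$. Inside an $r$-dimensional subspace, one can guarantee only distance $2r/(r+1)$. In the hard instances, the ambient center is the Hadamard sign pattern, and no bounded matrix of rank $r^C$ correlates well with it.

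Three matters remain open. We do not know $\alpha_r$ exactly for any $r$; for example, we have only $9/8\le\alpha_1\le2$. The exponent $c$ from our proof is very small. Finally, the constant in the running time is doubly exponential in a polynomial of $r$, so the algorithm as stated is of theoretical interest.

\section{Conclusion}

Unless $\mathrm P=\mathrm{NP}$, entrywise $\ell_\infty$ approximation has no PTAS at any fixed rank, and its approximation threshold is $3-r^{-\Theta(1)}$. Estimation from a bounded number of adaptively chosen anchors attains a ratio of this form with a linear number of operations.

\appendix
\section*{Appendices}

We use the standard \emph{packing bound} twice: in a normed space of dimension $d$, a ball of radius $\Lambda$ contains at most $(1+2\Lambda/\lambda)^d$ points with pairwise distances greater than $\lambda$.

\section{Proof of Proposition \ref{prop:cross}}\label{app:cross}

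Let $R_0=M$. Step $l$ selects an entry $p_l=R_{l-1}(i_l,j_l)$ of largest modulus and sets
\[
 R_l=R_{l-1}-R_{l-1}(:,j_l)\,R_{l-1}(i_l,:)/p_l .
\]
The final residual is the Schur complement $M-\Cross(M)$.

Step $l$ subtracts from each column a multiple of column $j_l$, with a multiplier of modulus at most $1$. Hence $R_l(:,j)$ is $M(:,j)$ minus a combination of $M(:,j_1),\dots,M(:,j_l)$ whose coefficients have $\ell_1$ norm at most $\gamma_l$, where $\gamma_0=0$ and $\gamma_l=2\gamma_{l-1}+1$. This gives $\gamma_l=2^l-1$ and proves the second claim. The argument for rows is symmetric.

For the first claim, assume that the final residual is nonzero, and let $p_{r+1}$ be the next pivot. Since $\mx{R_l}\le2\mx{R_{l-1}}$, we have $|p_{r+1}|\le2^{r+1-l}|p_l|$. The submatrix $Y$ of $M$ on the $r+1$ pivot rows and columns factors as $L_1\,\mathrm{diag}(p_l)\,L_2^T$. Here $L_1,L_2$ are unit lower triangular with entries of modulus at most $1$. By forward substitution, row $l$ of $L_1^{-1}$ and of $L_2^{-1}$ has $\ell_1$ norm at most $2^{l-1}$. Therefore
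\[
 \sum_{i,j}|(Y^{-1})_{ij}|\le\sum_{l=1}^{r+1}\frac{4^{l-1}}{|p_l|}
 \le\frac{2^r}{|p_{r+1}|}\sum_{l=1}^{r+1}2^{l-1}\le\frac{\kappa}{|p_{r+1}|}.
\]
There is a matrix $E$ with $\mx E\le\opt_r(M)$ such that $Y-E$ is singular. So $y=Y^{-1}Ey$ for some $y\ne0$. Taking $\ell_1$ norms gives $1\le\kappa\,\opt_r(M)/|p_{r+1}|$, which is the claim. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\subsection{Helper Lemma: Choosing a Center}

The following is Bohnenblust's bound \cite{Boh}. Since $P_i$ has diameter at most $2(1+3\eta)$, it justifies \eqref{eq:center}.

\begin{lem}\label{lem:center}
Let $P$ be a nonempty set of diameter at most $\Delta$ in a normed space of dimension at most $r$. Some point of the space is within distance $\frac r{r+1}\Delta$ of every point of $P$.
\end{lem}

\begin{proof}
Consider the closed balls of radius $\frac r{r+1}\Delta$ centered at points of $P$. Any $r+1$ of them, with repetitions allowed, contain the average of their centers. By Helly's theorem, all of them have a common point.
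\end{proof}

\subsection{Progress in Each Round}

In this subsection, assume $\opt_r(A)\le1$ and fix an optimal solution $B^*$. Let $\mathcal V$ be its column space, and give $\mathcal V$ the norm whose unit ball is
\[
 \mathcal K=\{B^*(:,J_0)c+y:\ \|c\|_1\le1,\ y\in\mathcal V,\ \|y\|_\infty\le1\}.
\]
Every column of $B^*$ lies in $2\kappa\mathcal K$. To see this, take the coefficients $c$ that Proposition \ref{prop:cross} gives for column $j$ of $\Cross(A)$. Then $\|c\|_1\le2^r-1$, and
\[
 \|B^*(:,j)-B^*(:,J_0)c\|_\infty\le\|A(:,j)-A(:,J_0)c\|_\infty+1+\|c\|_1\le\kappa+2^r\le2\kappa .
\]

For $J\supseteq J_0$, call column $j$ \emph{covered} if $B^*(:,j)-B^*(:,j')\in\eta\mathcal K$ for some $j'\in J$. In that case there is $\mu\in\RR^J$ with
\begin{equation}\label{eq:cover}
 \|\mu\|_1\le1+\eta,\qquad\|B^*(:,j)-B^*(:,J)\mu\|_\infty\le\eta .
\end{equation}
Covered rows are defined in the same way, using the row space of $B^*$, $I_0$ and $I$.

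Call a guess $Z$ \emph{faithful} if $\mx{A(I,J)+Z-B^*(I,J)}\le\eta/(2\kappa)$. Rounding the entries of $B^*-A$ shows that every round has a faithful guess.

\begin{lem}\label{lem:progress}
A round with a faithful guess either succeeds or adds a row or column that was not covered at the start of the round.
\end{lem}

\begin{proof}
By Proposition \ref{prop:cross},
\[
 \mx{\hat B-B^*(I,J)}\le(\kappa+1)\frac{\eta}{2\kappa}\le\eta .
\]
Let $i$ be a covered row, and let $\lambda\in\RR^I$ be its coefficient vector in the row version of \eqref{eq:cover}. The vector $w_i^*=\lambda^T\hat B$ belongs to $\mathcal W$, and
\[
 \|w_i^*-B^*(i,J)\|_\infty\le(1+\eta)\eta+\eta\le3\eta .
\]
Thus $w_i^*\in P_i$. In particular, a row added in Step 2 is not covered.

Now suppose that the round reaches Step 4. By \eqref{eq:center} and $\rho\le2$, every covered row $i$ satisfies
\[
 \|w_i-B^*(i,J)\|_\infty\le\rho(1+3\eta)+3\eta\le\rho+9\eta .
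\]
Assume that column $j$ and all rows in $I'$ are covered, and take $\mu$ from \eqref{eq:cover}. For each $i\in I'$,
\begin{align*}
 |(W\mu)_i-A_{ij}|
 &\le|(w_i-B^*(i,J))\mu|+|B^*(i,J)\mu-B^*_{ij}|+|B^*_{ij}-A_{ij}|\\
 &\le(\rho+9\eta)(1+\eta)+\eta+1\ \le\ \theta .
\end{align*}
This contradicts \eqref{eq:witness}.
\end{proof}

\begin{lem}\label{lem:rounds}
If all guesses are faithful, one of the first $2S+1$ rounds succeeds.
\end{lem}

\begin{proof}
From each failed round, select one uncovered row or column that it adds. Each selected column was uncovered when all previously selected columns were already in $J$. So the corresponding columns of $B^*$ have pairwise distances greater than $\eta$ in the norm of $\mathcal K$. They lie in $2\kappa\mathcal K$, and the packing bound shows that there are at most $S$ of them. Likewise there are at most $S$ selected rows.
\end{proof}

\subsection{Completing the Proof}

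If $E_0=0$, then $A$ has rank at most $r$ and we are done. Otherwise, $\opt_r(A)\le E_0\le\kappa\,\opt_r(A)$. The values of $\tau$ run up to $E_0$ in steps of size at most $\eta\,\opt_r(A)$. One of them therefore satisfies
\[
 \opt_r(A)\le\tau\le(1+\eta)\opt_r(A).
\]
For this value, Lemma \ref{lem:rounds} yields a candidate with error at most
\[
 \theta\tau\le(1+\rho+21\eta)(1+\eta)\opt_r(A)\le(1+\rho+45\eta)\opt_r(A).
\]
Every candidate has rank at most $r$, whatever the guesses were. Since $1+\rho=3-\frac2{r+1}$ and $45\eta\le\epsilon$, the ratio is as claimed.

The sizes of $I$ and $J$, and the total number of rounds over all guesses and scales, are bounded in terms of $r$ and $\epsilon$. Step 2 solves a problem of bounded size for each row: it suffices to impose \eqref{eq:center} at the vertices of $P_i$. After choosing a basis among the columns of $W$, Step 3 solves $n$ linear programs, each with at most $r+1$ variables and $2m$ constraints. Each takes $O_r(m)$ operations, and an optimal basis provides $I'$ \cite{CM}. The total is $O_{r,\epsilon}(mn)$. All steps consist of rational linear algebra and linear programming, and only index sets pass between rounds. Hence the bit complexity is polynomial. \qed

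\section{Supplement to Section \ref{sec:rank1}: Rank $1$}\label{app:one}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Suppose that there is a valid $2$-coloring, and let $\sigma_o\in\{\pm1\}$ be the color of the vertex of occurrence $o$. Each triple has exactly one $o$ with $\sigma_o=\sigma_{o^+}$. Give $o^+$ the weight $\omega_{o^+}=2$, and give the other two occurrences weight $1$. The matrix
\[
 B_{oo'}=\frac{\sigma_o\sigma_{o'}\,\omega_o}{2\,\omega_{o'}}
\]
has rank one, and its entries have modulus $\frac14$, $\frac12$ or $1$. Its diagonal entries equal $\frac12$. Entries between occurrences of the same vertex lie in $[\frac14,1]$. Each $B_{oo^+}$ is either $\frac14$ or negative. Comparing with \eqref{eq:rankone} gives $\mx{A-B}\le1$.

Conversely, suppose $B=uv^T$ and $\mx{A-B}<9/8$. Then $u_ov_o>3/8$, so $u_o$ and $v_o$ have a common sign $\sigma_o$. For two occurrences of one vertex, $u_ov_{o'}>1/8$, so $\sigma$ defines a coloring of the vertices. If a triple were monochromatic, its three entries $u_ov_{o^+}$ would be positive and less than $3/8$. Their product equals the product of the three diagonal entries $u_ov_o$, which exceeds $(3/8)^3$. So no triple is monochromatic.
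\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
For any matrix $A$ and $\Lambda>2$, let $A'=\mathrm{diag}(A,\Lambda)$. Clearly $\opt_{k+1}(A')\le\opt_k(A)$. Conversely, suppose that
\[
 B'=\begin{pmatrix}B&u\\v^T&\beta\end{pmatrix}
\]
has rank at most $k+1$ and $\mx{A'-B'}=\gamma\le2$. Then $\beta\ge\Lambda-2$. The Schur complement $B-uv^T/\beta$ has rank at most $k$ and is within $\gamma+4/(\Lambda-2)$ of $A$. Apply this construction $r-1$ times to \eqref{eq:rankone}, with an integer $\Lambda\geq2+4r/\epsilon$.
\end{proof}

\section{Supplement to Section \ref{sec:rankr}: Large Rank}\label{app:hard}

Throughout this section, the parameters are those in \eqref{eq:params}.

\subsection{Helper Lemmas}

The first lemma is a standard Ramsey-type property of lexicographic products.

\begin{lem}\label{lem:lex}
We have $\chi(\Gamma)\le\chi(G)^t$. Moreover, every assignment of fewer than $\chi(G)$ colors to the vertices of $\Gamma$ has a monochromatic clique of size $2^t$.
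\end{lem}

\begin{proof}
For the first claim, apply a proper coloring of $G$ to each coordinate. For the second, use induction on $t$, the case $t=0$ being trivial. For each $u\in V$, the set $\{u\}\times V^{t-1}$ contains a monochromatic clique of size $2^{t-1}$. Assign its color to $u$. This coloring of $G$ cannot be proper, so two adjacent vertices receive the same color. The union of their cliques is a monochromatic clique of size $2^t$.
\end{proof}

The second lemma is the approximation of a point indicator from \cite{KLS,BCWZ}, with explicit parameters.

\begin{lem}\label{lem:peak}
For each $z\in\{\pm1\}^t$ there is a polynomial $p_z$ of degree at most $2t/g$ such that $p_z(z)=1$ and $|p_z(x)|\le\delta$ for all other $x\in\{\pm1\}^t$.
\end{lem}

\begin{proof}
The Hamming distance $d=\frac12\sum_l(1-x_lz_l)$ has degree one in $x$. Let $T$ be the Chebyshev polynomial of degree $g^3s$, and put
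\[
 p_z(x)=\frac{T\big(\frac{t-d}{t-s}\big)}{T\big(\frac t{t-s}\big)}\prod_{l=1}^s\Big(1-\frac dl\Big).
\]
Its degree is at most $g^3s+s\le2t/g$. It equals $1$ for $d=0$ and vanishes for $1\le d\le s$.

For $s<d\le t$, the numerator has modulus at most $1$, and the product has modulus $\binom{d-1}s\le\binom ts\le(3g^4)^s$. For $y\ge1$ we have $T(y)\ge\frac12(1+\sqrt{y-1})^{g^3s}$. Since $\frac t{t-s}-1\ge g^{-4}$, the denominator is at least
\[
 \tfrac12(1+g^{-2})^{g^3s}\ge\tfrac12\,2^{gs}.
\]
Hence $|p_z(x)|\le(6g^42^{-g})^s\le2^{-s}$, because $12g^4\le2^g$ for $g\ge32$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:yes}}

By Lemma \ref{lem:lex}, $\Gamma$ has a proper coloring with $K^t$ colors. We first compress it by perfect hashing. A uniformly random map $[K^t]\to[q^2]$ fails to be injective on a given set of size $q$ with probability at most $\binom q2/q^2<\frac12$. There are at most $K^{tq}$ such sets. By the union bound, there is a family of
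\[
 L=tq\log_2K+1=3gt^2q+1
\]
maps such that each set of size $q$ is mapped injectively by one of them. For large $s$ we have $L\le q^2$. Composing with the coloring gives maps $h_1,\dots,h_L:V^t\to[q^2]$. For each clique $e$ of size $q$, some $h_{l(e)}$ is injective on $e$.

We can therefore choose $\pi_e:V^t\to\{\pm1\}^t$ such that $\pi_e(v)$ depends only on $h_{l(e)}(v)$ and $\pi_e(e_z)=z$ for all $z$. Define
\[
 B_{(v,a),(e,b)}=2\,z_1\cdots z_t\;p_z\big(x(a,b)\big),\qquad\text{where }z=\pi_e(v).
\]

\medskip\noindent{\bf Error.}
If $z=x(a,b)$, the entry of $B$ is $2H_{ab}$. It is at distance $1$ from both possible values in \eqref{eq:instance}. If $z\ne x(a,b)$, then $v\ne e_{x(a,b)}$. So the entry of $A$ is $H_{ab}$, while the entry of $B$ has modulus at most $2\delta$. Thus $\mx{A-B}\le1+2\delta$.

\medskip\noindent{\bf Rank.}
Let $\mathcal F$ be the span of the functions on $[N]^t$ that depend on at most $2t/g$ coordinates. Then
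\[
 \dim\mathcal F\le2^tN^{2t/g}=q^3 .
\]
For fixed $b$, the $l$-th coordinate of $x(a,b)$ depends only on $a_l$. Hence $a\mapsto p_z(x(a,b))$ belongs to $\mathcal F$ for all $z$ and $b$. It follows that every column of $B$ lies in the span of the functions
\[
 (v,a)\mapsto\mathbf 1\{h_l(v)=y\}\,f(a),\qquad l\in[L],\ y\in[q^2],\ f\in\mathcal F .
\]
This span has dimension at most $Lq^2q^3\le q^7$. \qed

\subsection{Proof of Proposition \ref{prop:no}}

Let $R=q^{g-1}$, and note that $N^t=q^g$. Suppose that $\rank B\le R$ and $\mx{A-B}\le3-2\delta$. Then $\mx B\le6$.

The rows of $B$ lie in a ball of radius $6$ in a subspace of $\ell_\infty$ of dimension at most $R$. Take a maximal set of rows with pairwise distances greater than $\delta/2$, and assign every row to a nearest member. By the packing bound, this divides the rows into at most $(25/\delta)^R$ classes, each of diameter at most $\delta$.

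Color each vertex $v$ of $\Gamma$ by the list of the classes of its rows $(v,a)$, $a\in[N]^t$. The number $Q$ of colors satisfies
\[
 \log_2Q\le(s+5)RN^t\le(s+5)N^{2t}<\frac K2\le\log_2\binom K{K/2}
\]
for large $s$. So $Q<\chi(G)$, and Lemma \ref{lem:lex} gives a monochromatic clique $e$ of size $q$. Index its vertices by $\{\pm1\}^t$ in any way, fix one of them, $v_0$, and consider the $N^t\times N^t$ submatrix
\[
 M_{ab}=B_{(v_0,a),(e,b)} .
\]

Fix $a,b$ and let $v=e_{x(a,b)}$. Then $A_{(v,a),(e,b)}=3H_{ab}$, which forces $H_{ab}B_{(v,a),(e,b)}\ge2\delta$. Rows $(v,a)$ and $(v_0,a)$ are in the same class. Therefore
\[
 H_{ab}M_{ab}\ge\delta\qquad\text{for all }a,b .
\]
The Hadamard matrix $H$ has operator norm $N^{t/2}$. The nuclear norm of $M$ is at most $\sqrt R\,\|M\|_F\le6\sqrt R\,N^t$. By the duality of these two norms,
\[
 \delta N^{2t}\le\sum_{a,b}H_{ab}M_{ab}\le6\sqrt R\,N^{3t/2}.
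\]
Thus $R\ge\delta^2N^t/36$, that is, $q\le36\cdot4^s$. This is false, since $q=2^{g^4s}$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

We use the following theorem of Krokhin, Opr\v sal, Wrochna and \v Zivn\'y \cite{KOWZ}: \emph{for every fixed $K\ge4$, it is NP-hard to distinguish graphs with $\chi(G)\le K$ from graphs with $\chi(G)\ge\binom K{\lfloor K/2\rfloor}$.} We may assume that $G$ has an edge.

Given $C$, set $g=32C$. Given a large $r$, let $s$ be the largest integer for which $q=2^{g^4s}$ satisfies $q^7\le r$. Then $s\to\infty$ as $r\to\infty$, and $r<q^{14}$. Consequently,
\[
 r^C<q^{14C}\le q^{g-1}
 \qquad\text{and}\qquad
 2\delta=2q^{-1/g^4}\le2r^{-1/(14g^4)}\le r^{-c},
\]
where $c=1/(15g^4)$ and $r$ is large enough.

For fixed $r$, all parameters in \eqref{eq:params} are constants. The matrix \eqref{eq:instance} has $|V|^tN^t$ rows and at most $|V|^{tq}N^t$ columns, so it can be built in polynomial time. If $\chi(G)\le K$, Proposition \ref{prop:yes} gives
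\[
 \opt_r(A)\le\opt_{q^7}(A)\le1+r^{-c}.
\]
If $\chi(G)\ge\binom K{K/2}$, Proposition \ref{prop:no} gives
\[
 \opt_{r^C}(A)\ge\opt_{q^{g-1}}(A)\ge3-r^{-c}.
\]
This proves the theorem. \qed

\end{document}
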